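# The Exact Joint Range of the MMSE and the Information Variance in High-Dimensional Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf Y=\mathbf X+\mathbf N$, where $\mathbf N$ is standard Gaussian in $\mathbb R^n$ and $\mathbb E\|\mathbf X\|^2\le ns$. Let $\epsilon$ be the minimum mean squared error (MMSE) and $v$ the conditional variance of the information density, both per coordinate. Dytso, Poor and Shamai proved $\epsilon\ge v$ by means of the Poincaré inequality and left the tightness of this bound open. This paper determines which pairs $(\epsilon,v)$ occur as the dimension grows.

The first part shows that, in every dimension,
$$\Big(\frac12+\frac1s\Big)\epsilon^2\le v\le \epsilon-\frac{\epsilon^2}{2}.$$

The second part contains the main result: every pair satisfying these inequalities is approached as $n\to\infty$, even by inputs whose mutual information per coordinate approaches capacity. The lower boundary is reached by nested random codes, in which each level lowers the logarithm of the variance by almost twice as much as that of the MMSE.

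With a growing number of levels, the same construction gives, for each $\eta\in(0,1)$ and all large $n$, an input whose MMSE is at least $n^{1-\eta}$ and exceeds the Poincaré bound by a factor that is a positive power of $n$.

**Index Terms.** Gaussian noise, minimum mean squared error, information density, Poincaré inequality, random coding, superconcentration.

## I. Introduction

We study the observation model
$$\mathbf Y=\mathbf X+\mathbf N, \tag{1}$$
in which the input $\mathbf X\in\mathbb R^n$ has a finite second moment and is independent of $\mathbf N\sim\mathcal N(\mathbf 0,\mathsf I)$. White noise of any other variance reduces to this case by scaling. If $\phi$ and $f_{\mathbf Y}$ are the densities of $\mathbf N$ and $\mathbf Y$, the information density is
$$\iota(\mathbf x;\mathbf y)=\log\frac{\phi(\mathbf y-\mathbf x)}{f_{\mathbf Y}(\mathbf y)}.$$
Writing $\iota=\iota(\mathbf X;\mathbf Y)$ and $\hat{\mathbf X}(\mathbf y)=\mathbb E[\mathbf X|\mathbf Y=\mathbf y]$, we define
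$$\epsilon=\frac1n\mathbb E\|\mathbf X-\hat{\mathbf X}(\mathbf Y)\|^2,\qquad v=\frac1n\mathbb E[\mathsf{Var}(\iota|\mathbf X)],\qquad u=\frac1n\mathsf{Var}(\iota).$$
Thus $n\epsilon=\mathrm{mmse}(\mathbf X|\mathbf Y)$. The quantities $v\le u$ are the normalized conditional and unconditional information variances of finite-blocklength theory [2].

Dytso, Poor and Shamai [1, Sec. VII] observed that the gradient of $\iota$ in $\mathbf y$ is the estimation error. They deduced from the Gaussian Poincaré inequality that
$$\epsilon\ge v. \tag{2}$$
Unlike the Cramér–Rao bound, (2) does not require the input to have a density. They evaluated it for a Gaussian input and left its tightness for future work.

Zieder, Dytso and Cardone [3] extended (2) to exponential families and proved that it is tight at high noise for sub-Gaussian inputs. On the basis of numerical examples, they suggested that it might be tight, or come with a performance guarantee, at finite noise as well. The method has since been applied to channel estimation [4]. Earlier, Polyanskiy and Verdú [5] had used the Poincaré inequality in the opposite role, to show that $v$ is bounded for power-constrained codes.

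This paper shows that, under the constraint $\mathbb E\|\mathbf X\|^2\le ns$, the closure of the set of pairs $(\epsilon,v)$ over all dimensions is
$$\mathcal R_s=\Big\{(\epsilon,v):\ \kappa\epsilon^2\le v\le\epsilon-\frac{\epsilon^2}2\Big\},\qquad \kappa=\frac12+\frac1s. \tag{3}$$
Gaussian inputs lie on the upper parabola, so they are the most favorable inputs for (2) at every value of the MMSE. The lower parabola shows that the best general guarantee for (2) is quadratic.

The inequalities in (3) follow quickly from the identities of [1] and known Gaussian variance inequalities. The main work is to approach the lower parabola, whose interior points are not attained in any finite dimension. We do this by repeatedly drawing a random code from a product of codes built at the previous level. The resulting sum-and-truncate recursion has the form studied by Derrida and Retaux [6], with thresholds that grow from level to level. For the codes of Theorem 3, the information density is superconcentrated in the sense of Chatterjee [7].

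*Contribution.* The paper is organized as follows.

- In Section II, Lemma 1 writes the MMSE as a linear functional of the information density.
- In Section III, Theorem 1 proves the inequalities in (3). Proposition 1 shows that $\epsilon/v$ can be large only where the MMSE changes abruptly with the noise level.
- Section IV states the main results:
  - Theorem 2 shows that all of $\mathcal R_s$ is approached as $n\to\infty$.
  - Theorem 3 shows that (2) can lose a power of $n$ while the MMSE is nearly linear in $n$.
- Section V constructs the nested codes, and Section VI proves Theorems 2 and 3.
- Section VII discusses what remains open.

## II. Preliminaries: Notation and Two Identities

### A. Notation

Logarithms are natural, $x_+=\max(x,0)$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. The variable $G$ is standard normal with distribution function $\Phi$, and $Q=1-\Phi$. For $r\ge0$, put
$$C(r)=\frac12\log(1+r),\qquad \epsilon_r=\frac r{1+r},\qquad v_r=\epsilon_r-\frac{\epsilon_r^2}2.$$
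The power $s>0$ is fixed throughout. Since $v_s=\kappa\epsilon_s^2$, the parabolas in (3) meet at $(0,0)$ and $(\epsilon_s,v_s)$. Every input with $\mathbb E\|\mathbf X\|^2\le ns$ has mutual information $I=\mathbb E[\iota]\le nC(s)$.

A *code* of length $n$ and size $K$ is a list $\mathcal C=(\mathbf c_1,\dots,\mathbf c_K)$ in $\mathbb R^n$ with $\|\mathbf c_k\|^2\le ns$ for all $k$. Repetitions are allowed. We identify it with the input $\mathbf X=\mathbf c_J$, where $J$ is uniform on $\{1,\dots,K\}$.

When independent inputs are concatenated, $n\epsilon$, $nv$, $nu$ and $I$ add, as does $\log K$ for codes. Appending zero coordinates changes none of these quantities.

### B. The MMSE as a Correlation

Let $\Delta$ denote the Laplacian. From [1, Sec. VII-A] we use
$$\nabla_{\mathbf y}\iota(\mathbf x;\mathbf y)=\mathbf x-\hat{\mathbf X}(\mathbf y),\qquad \Delta_{\mathbf y}\iota(\mathbf x;\mathbf y)=-\mathrm{Tr}\,\mathsf{Var}(\mathbf X|\mathbf Y=\mathbf y). \tag{4}$$
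Two applications of Jensen's inequality give
$$\mathbb E\big[\|\mathbf N\|^2\,\big|\,\mathbf Y=\mathbf y\big]\le 2\log\frac{\phi(\mathbf 0)}{f_{\mathbf Y}(\mathbf y)}\le\mathbb E\|\mathbf y-\mathbf X\|^2 .$$
Hence $\iota$ and its first two derivatives grow at most polynomially in $\mathbf y$, which justifies the Gaussian integrations by parts below. Define
$$\bar\iota=\iota-\mathbb E[\iota|\mathbf X],\qquad T=\frac{n-\|\mathbf N\|^2}{2}.$$
Then $\mathbb E[\bar\iota^{\,2}]=nv$, which is finite by (2). Also $\mathbb E[T]=0$ and $\mathbb E[T^2]=n/2$.

**Lemma 1.** *For every input,*
$$2\,\mathbb E[\bar\iota\,T]=\mathbb E[\bar\iota\;\mathbf X\cdot\mathbf N]=n\epsilon. \tag{5}$$

*Proof.* Integration by parts gives
$$\mathbb E[g(\mathbf N)\mathbf N]=\mathbb E[\nabla g(\mathbf N)],\qquad -2\,\mathbb E[g(\mathbf N)T]=\mathbb E[\Delta g(\mathbf N)]. \tag{6}$$
Apply these to $g(\mathbf z)=\iota(\mathbf x;\mathbf x+\mathbf z)$, use (4), and average over $\mathbf x$. The two expectations in (5) become $\mathbb E[\mathrm{Tr}\,\mathsf{Var}(\mathbf X|\mathbf Y)]$ and $\mathbb E[\mathbf X\cdot(\mathbf X-\hat{\mathbf X}(\mathbf Y))]$. Both equal the MMSE. ∎

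## III. Bounds That Hold in Every Dimension

### A. A Two-Sided Bound

**Theorem 1.** *If $\mathbb E\|\mathbf X\|^2\le ns$, then $(\epsilon,v)\in\mathcal R_s$. Consequently,*
$$1-\sqrt{1-2v}\ \le\ \epsilon\ \le\ \sqrt{v/\kappa}. \tag{7}$$

*Proof.* The variables $T$ and $\mathbf X\cdot\mathbf N$ are orthogonal. By Lemma 1,
$$0\le\mathbb E\Big[\Big(\bar\iota-\epsilon T-\frac\epsilon s\,\mathbf X\cdot\mathbf N\Big)^2\Big]
=nv-\frac{n\epsilon^2}2-\frac{2n\epsilon^2}s+\frac{\epsilon^2}{s^2}\mathbb E\|\mathbf X\|^2\le n(v-\kappa\epsilon^2). \tag{8}$$

Next, apply the Poincaré inequality $\mathsf{Var}(g(\mathbf N))\le\mathbb E\|\nabla g(\mathbf N)\|^2$ to $g(\mathbf z)=\iota(\mathbf x;\mathbf x+\mathbf z)+\epsilon\|\mathbf z\|^2/2$. Averaging over $\mathbf x$ gives
$$n\Big(v-\frac{\epsilon^2}2\Big)=\mathbb E[(\bar\iota-\epsilon T)^2]\le\mathbb E\|\mathbf X-\hat{\mathbf X}(\mathbf Y)+\epsilon\mathbf N\|^2=n(\epsilon-\epsilon^2).$$
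The last step uses $\mathbb E[\mathbf N\cdot(\mathbf X-\hat{\mathbf X}(\mathbf Y))]=-n\epsilon$, which holds because the error is orthogonal to $\mathbf Y$. Thus $(\epsilon,v)\in\mathcal R_s$. In particular $\epsilon\le\epsilon_s<1$, and solving for $\epsilon$ gives (7). ∎

The first step is a projection bound of the kind used by Cacoullos [8]. The second is the known dimensional refinement of the Gaussian Poincaré inequality; see, e.g., [9].

**Example.** For $\mathbf X\sim\mathcal N(\mathbf 0,r\mathsf I)$,
$$\iota=nC(r)+\frac{\|\mathbf X\|^2-nr}{2(1+r)}+\frac{\mathbf X\cdot\mathbf N+rT}{1+r}, \tag{9}$$
and therefore $(\epsilon,v)=(\epsilon_r,v_r)$. As $r$ ranges over $[0,s]$, these points trace the upper boundary of $\mathcal R_s$.

**Remark 1.** No input lies on the lower boundary except at its endpoints. If $v=\kappa\epsilon^2$, then the square in (8) vanishes. Differentiating in the noise gives $\hat{\mathbf X}(\mathbf y)=\epsilon\mathbf y+(1-\epsilon/\epsilon_s)\mathbf x$ for all $\mathbf y$ and $P_{\mathbf X}$-almost every $\mathbf x$. Hence either $\mathbf X$ is constant or $\epsilon=\epsilon_s$.

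### B. Comparison with Smaller Noise Levels

The next result indicates where to look for inputs with $v\ll\epsilon$.

**Proposition 1.** *For every input and every $\delta\in(0,1)$,*
$$nv\ \ge\int_0^1\mathrm{mmse}(\mathbf X|\mathbf X+\sqrt\rho\,\mathbf N)\,\mathrm d\rho\ \ge\ \delta\,\mathrm{mmse}(\mathbf X|\mathbf X+\sqrt{1-\delta}\,\mathbf N).$$

*Proof.* Write $\mathbf N=\mathbf B_1$, where $\mathbf B$ is a standard Brownian motion independent of $\mathbf X$. For $g(\mathbf z)=\iota(\mathbf x;\mathbf x+\mathbf z)$, the Clark–Ocone formula [10] and the Itô isometry give
$$\mathsf{Var}(g(\mathbf B_1))=\int_0^1\mathbb E\big\|\mathbb E[\nabla g(\mathbf B_1)|\mathbf B_\rho]\big\|^2\,\mathrm d\rho .$$
By (4), the inner conditional expectation is $\mathbf x-\mathbf h_\rho(\mathbf x+\mathbf B_\rho)$, where $\mathbf h_\rho(\mathbf y)=\mathbb E[\hat{\mathbf X}(\mathbf y+\mathbf B_1-\mathbf B_\rho)]$. After averaging over $\mathbf x$, the integrand is the mean squared error of an estimator at noise variance $\rho$. This proves the first inequality. The second holds because the MMSE is nondecreasing in $\rho$. ∎

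Thus, if $v/\epsilon\to0$ along a sequence of inputs, then any fixed reduction of the noise variance removes all but a vanishing fraction of the MMSE. Random codes near capacity are known to have such transitions [11].

## IV. The Joint Range

The main result is that Theorem 1 gives all the asymptotic constraints on $(\epsilon,v)$.

**Theorem 2.** *Let $s>0$ and $(\epsilon^\star,v^\star)\in\mathcal R_s$. There are inputs $\mathbf X_n\in\mathbb R^n$ with $\mathbb E\|\mathbf X_n\|^2\le ns$ for which, as $n\to\infty$,*
$$\epsilon\to\epsilon^\star,\qquad v\to v^\star,\qquad I/n\to C(s).$$
*If $v^\star=\kappa(\epsilon^\star)^2$, the inputs can be chosen to be codes that also satisfy $\frac1n\log K\to C(s)$ and $u\to v^\star$.*

*Proof.* See Section VI-A. ∎

**Corollary 1.** *Let $F$ be continuous on $[0,1/2]$, and consider all inputs with finite second moment in all dimensions.*

- *If $\epsilon\ge F(v)$ for all of them, then $F(x)\le1-\sqrt{1-2x}$ on $[0,1/2]$.*
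- *If $\epsilon\le F(v)$ for all of them, then $F(x)\ge\sqrt{2x}$ on $[0,1/2]$.*

*Both extremal functions give valid bounds.*

*Proof.* By Theorems 1 and 2, the closure of the set of all pairs $(\epsilon,v)$ is the closure of $\bigcup_s\mathcal R_s$. This is the set $\{\epsilon^2/2\le v\le\epsilon-\epsilon^2/2\}$. ∎

**Example.** Let $s=1$ and $v\to0.06$. The possible limits of $\epsilon$ fill the interval from $1-\sqrt{0.88}\approx0.062$ to $0.2$.

The quadratic behavior persists when $\epsilon$ decays polynomially in the dimension.

**Theorem 3.** *For every $s>0$ and $\eta\in(0,1)$ there is a $\beta>0$ such that, for all sufficiently large $n$, some code of length $n$ satisfies*
$$n^{-\eta}\le\epsilon\le n^{-\beta},\qquad v\le u\le\epsilon^{2-\eta}.$$
*In particular, its MMSE is at least $n^{1-\eta}$, and $\epsilon/v\ge n^{\beta(1-\eta)}$.*

*Proof.* See Section VI-B. ∎

## V. Nested Random Codes

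The idea of the construction is as follows. Drawing $K$ codewords at random from an input law replaces its information density, up to a small error, by $\min(\iota,\log K)$. Suppose that $\iota$ is nearly normal and that the cap is active with a small probability $p$. The cap removes a fraction of about $p$ of the MMSE, but a fraction of about $2p$ of the variance. Concatenating many independent copies restores normality, so the step can be repeated. Many such steps multiply $\epsilon$ by $\theta$ and $v$ by nearly $\theta^2$. This section makes the argument precise.

### A. Ensembles and Random Selection

An *ensemble* is a random code $\mathcal C$ with deterministic length $n$ and size $K$, independent of $(J,\mathbf N)$. The quantities $\iota,\epsilon,v,u,I$ are computed for each realization of $\mathcal C$. Define
$$H=\log K-\iota=\log\sum_{k=1}^K\frac{\phi(\mathbf Y-\mathbf c_k)}{\phi(\mathbf N)}.$$
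This is minus the logarithm of the posterior probability of the transmitted index. It satisfies $0\le H\le\log K+\|\mathbf N\|^2/2$. With expectations taken over $(\mathcal C,J,\mathbf N)$, put
$$\mu=\mathbb E[H],\qquad \tau^2=\mathsf{Var}(H),\qquad M=n\,\mathbb E[\epsilon].$$
Derivatives of $H$ are taken with respect to the noise. By (4), $\Delta H\ge0$. Lemma 1, (6) and the law of total variance give
$$M=-2\,\mathbb E[HT]=\mathbb E[\Delta H],\qquad n\,\mathbb E[u]\le\tau^2,\qquad \mathbb E[I]=\log K-\mu. \tag{10}$$
We call the ensemble *$\Lambda$-regular* if $\tau\ge1$ and $\|H\|_4\le\Lambda\tau$. In that case $\mu\le\Lambda\tau$.

Let $\psi(x)=\log(1+e^x)$. This function is convex, $\psi'$ increases from $0$ to $1$, and $0\le\psi(x)-x_+\le\log2$. The following lemma is a moment form of the usual random coding and resolvability estimates; cf. [12].

**Lemma 2.** *Let $P$ be a law on the ball of radius $\sqrt{ns}$ whose output density is at most $Bq$, where $q$ is a positive probability density and $B\ge1$. Draw $K\ge2$ codewords independently from $P$. Then*
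$$H=\psi\Big(\log(K-1)-\log\frac{\phi(\mathbf N)}{q(\mathbf Y)}\Big)+D,\qquad \|D\|_4\le4+\log B. \tag{11}$$

*Proof.* See Appendix A. ∎

The construction starts from an ensemble that imitates the Gaussian input.

**Lemma 3.** *For every $\delta>0$ there is a $\Lambda$ such that, for all large $n$, some $\Lambda$-regular ensemble of length $n$ satisfies*
$$\log K\ge nC(s),\qquad M\ge n(\epsilon_s-\delta),\qquad \tau^2\le n(v_s+\delta).$$

*Proof.* See Appendix B. ∎

### B. Adding One Level

For $t\ge0$, define
$$w(t)=\mathsf{Var}\big((G+t)_+\big),\qquad \Lambda_t=\frac{\|(G+t)_+\|_4}{\sqrt{w(t)}}.$$

**Proposition 2.** *Fix $t\ge0$, $\Lambda>\Lambda_t$, $0<a<\Phi(t)$ and $b>w(t)$. There is an $m_0$, depending only on these four numbers, with the following property. For every $m\ge m_0$ and every $\Lambda$-regular ensemble of length $n$, there is a $\Lambda$-regular ensemble of length $mn$ whose parameters satisfy*
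$$\log K'\ge m(\log K-\mu),\qquad \tau'^2\le b\,m\tau^2,\qquad M'\ge a\,mM-6\sqrt{mn}. \tag{12}$$

*Proof.* *Construction.* Take independent copies $\mathcal C_1,\dots,\mathcal C_m$ of the given ensemble, and set
$$R=m(\log K-\mu)+t\tau\sqrt m,\qquad K'=1+\lceil e^R\rceil .$$
The first inequality in (12) is immediate. By (10), $R\ge0$, so $\log(K'-1)=R+\omega$ for some $\omega\in[0,\log2]$. The new code consists of $K'$ independent uniform draws from $\mathcal C_1\times\dots\times\mathcal C_m$.

Split its transmitted word and its noise into blocks $\mathbf X_i$ and $\mathbf N_i$. The triples $(\mathcal C_i,\mathbf X_i,\mathbf N_i)$ are independent copies of $(\mathcal C,\mathbf X,\mathbf N)$. They therefore define independent copies $H_1,\dots,H_m$ of $H$. The information density of the full product code is $\sum_i(\log K-H_i)$.

Apply Lemma 2 conditionally on $\mathcal C_1,\dots,\mathcal C_m$, with $B=1$ and $q$ the output density of the product code. This gives
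$$H'=\psi(S)+D,\qquad S=\sum_{i=1}^m(H_i-\mu)+t\tau\sqrt m+\omega,\qquad\|D\|_4\le4. \tag{13}$$

To obtain a uniform $m_0$, it suffices to take an arbitrary sequence of $\Lambda$-regular ensembles, one for each $m$, and prove the remaining claims for all large $m$. All limits below are along such a sequence.

*Variance and regularity.* Let $W_k=(\tau\sqrt k)^{-1}\sum_{i\le k}(H_i-\mu)$. Since $\|H-\mu\|_4\le2\Lambda\tau$, Lyapunov's central limit theorem shows that $W_m$ and $W_{m-1}$ converge in law to $G$. Moreover,
$$\mathbb E[W_m^4]=\frac{3(m-1)}m+\frac{\mathbb E[(H-\mu)^4]}{m\tau^4}\longrightarrow3=\mathbb E[G^4].$$
Hence $W_m^4$ is uniformly integrable, and the first four moments of $(W_m+t)_+$ converge to those of $(G+t)_+$. By (13) and $\tau\ge1$,
$$\Big\|\frac{H'}{\tau\sqrt m}-(W_m+t)_+\Big\|_4\le\frac{4+2\log2}{\sqrt m}.$$
It follows that
$$\frac{\tau'^2}{m\tau^2}\to w(t)>0,\qquad \frac{\|H'\|_4}{\tau'}\to\Lambda_t.$$
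For large $m$, the new ensemble is therefore $\Lambda$-regular and satisfies the second inequality in (12).

*The MMSE.* Let $T'$ be the variable $T$ in dimension $mn$. By (10), (13), (6) and the Cauchy–Schwarz inequality,
$$M'=\mathbb E[\Delta\psi(S)]-2\,\mathbb E[DT']\ \ge\ \mathbb E[\Delta\psi(S)]-6\sqrt{mn}. \tag{14}$$
Since $\psi''\ge0$, $H_i\ge0$ and $\Delta H_i\ge0$,
$$\Delta\psi(S)=\psi''(S)\|\nabla S\|^2+\psi'(S)\sum_{i=1}^m\Delta H_i\ \ge\ \sum_{i=1}^m\psi'(S-H_i)\,\Delta H_i .$$
The variable $S-H_i$ is independent of the $i$-th triple. Using (10) again,
$$\mathbb E[\Delta\psi(S)]\ge mM\,\mathbb E[\psi'(S-H_m)]. \tag{15}$$
Because $\mu\le\Lambda\tau$, the variable
$$\frac{S-H_m}{\tau\sqrt m}=\sqrt{\frac{m-1}m}\,W_{m-1}+t+\frac{\omega-\mu}{\tau\sqrt m}$$
converges in law to $G+t$. Since $\tau\sqrt m\to\infty$, we obtain $\mathbb E[\psi'(S-H_m)]\to\mathbb P[G+t>0]=\Phi(t)>a$. Together with (14) and (15), this proves the last inequality in (12). ∎

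### C. Iterating the Construction

Since regularity is preserved, one value of $m$ serves at every level.

**Proposition 3.** *Fix $t\ge0$, $0<a<\Phi(t)$, $w(t)<b\le1$ and $\delta\in(0,1)$. There are integers $m\ge4$ and $n_0$ such that, for every $L\ge0$, some ensemble of length $n=n_0m^L$ satisfies*
$$\mathbb E[\epsilon]\ge a^L(\epsilon_s-\delta),\qquad \mathbb E[u]\le b^L(v_s+\delta), \tag{16}$$
$$C(s)-\delta\le\frac{\mathbb E[I]}n\le\frac{\log K}n\le C(s)+\delta. \tag{17}$$

*Proof.* Apply Lemma 3 with $\delta/2$, and enlarge $\Lambda$ so that $\Lambda>\Lambda_t$. Choose $m\ge\max(m_0,4/a^2)$. Start from the ensemble of Lemma 3 at a length $n_0$ large enough that $\max(12,2\Lambda)\le\delta\sqrt{n_0}$. Apply Proposition 2 repeatedly, and mark the quantities at level $\ell$ by a subscript, so that $n_\ell=n_0m^\ell$.

By (12), $\tau_L^2/n_L\le b^L\tau_0^2/n_0$, and
$$\frac{M_L}{n_L}\ge a^L\Big(\frac{M_0}{n_0}-\frac6{\sqrt{n_0}}\sum_{\ell=1}^L(a\sqrt m)^{-\ell}\Big)\ge a^L(\epsilon_s-\delta),$$
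where we used $a\sqrt m\ge2$. With (10), this proves (16).

Since $b\le1$ and $v_s+\delta/2\le1$, we have $\mu_\ell\le\Lambda\tau_\ell\le\Lambda\sqrt{n_\ell}$. The first inequality in (12) now gives
$$\frac{\log K_L-\mu_L}{n_L}\ge C(s)-\sum_{\ell=0}^L\frac{\mu_\ell}{n_\ell}\ge C(s)-\frac{2\Lambda}{\sqrt{n_0}}.$$
Finally, $\log K_L=\mathbb E[I]+\mu_L\le n_LC(s)+\Lambda\sqrt{n_L}$. This proves (17). ∎

The exponent $2$ in Theorems 2 and 3 comes from the next computation.

**Lemma 4.** *As $t\to\infty$, $\ \log w(t)/\log\Phi(t)\to2$.*

*Proof.* Write $(G+t)_+=G+t+Z$ with $Z=(-G-t)_+$. Integration by parts gives $\mathsf{Cov}(G,Z)=-Q(t)$, so
$$w(t)=1-2Q(t)+\mathsf{Var}(Z).$$
For $t>0$ and $x\ge0$ we have $Q(t+x)\le e^{-tx}Q(t)$. Hence
$$\mathsf{Var}(Z)\le\mathbb E[Z^2]=2\int_0^\infty xQ(t+x)\,\mathrm dx\le\frac{2Q(t)}{t^2}.$$
Thus $w(t)=1-(2+o(1))Q(t)$, while $\Phi(t)=1-Q(t)$. ∎

## VI. Proofs of the Main Results

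### A. Proof of Theorem 2

*The lower boundary.* Let $\epsilon^\star=\theta\epsilon_s$ and $v^\star=\kappa(\epsilon^\star)^2=\theta^2v_s$, where $\theta\in(0,1)$. For large $L$, define $t_L\ge0$ by $\Phi(t_L)^L=\theta$. Then $t_L\to\infty$, and Lemma 4 gives $w(t_L)^L\to\theta^2$.

Fix $\gamma>0$. Choose $L$ large, then $a$ and $b$ close to $\Phi(t_L)$ and $w(t_L)$, and then $\delta$ small. Proposition 3 provides an ensemble with
$$\mathbb E[\epsilon]\ge\epsilon^\star-\gamma,\qquad\mathbb E[u]\le v^\star+\gamma,\qquad C(s)-\gamma\le\frac{\mathbb E[I]}n\le\frac{\log K}n\le C(s)+\gamma.$$
To select a single code from it, consider
$$\Gamma=(u-\kappa\epsilon^2)+\kappa(\epsilon-\epsilon^\star)^2+\big(C(s)-I/n\big).$$
All three terms are nonnegative for every code, the first by Theorem 1. The terms in $\epsilon^2$ cancel, and $\kappa\epsilon^\star\le\kappa\epsilon_s\le1$. Therefore
$$\mathbb E[\Gamma]=\mathbb E[u]-2\kappa\epsilon^\star\,\mathbb E[\epsilon]+v^\star+C(s)-\frac{\mathbb E[I]}n\le4\gamma .$$
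Some realization has $\Gamma\le4\gamma$. Since $\kappa\epsilon^2\le v\le u$, letting $\gamma\to0$ gives codes for which
$$\Big(\epsilon,\ v,\ u,\ \frac In,\ \frac{\log K}n\Big)\longrightarrow\big(\epsilon^\star,\ v^\star,\ v^\star,\ C(s),\ C(s)\big).$$

A code of length $n'$ extends to any length $n\ge n'$ by concatenating $\lfloor n/n'\rfloor$ copies and appending zeros. This multiplies all five quantities by $n'\lfloor n/n'\rfloor/n$, which lies in $[1/2,1]$ and tends to $1$ as $n\to\infty$. A diagonal argument therefore gives a sequence with one code for each $n$. A second diagonal argument covers $\theta=0$ and $\theta=1$.

*The upper boundary.* The Gaussian inputs in (9) have the required $(\epsilon,v)$. We raise their mutual information to capacity by superposition.

Fix $r\in(0,s)$ and put $s'=(s-r)/(1+r)$. Let $\mathbf U$ be the code just constructed for the power $s'$ and the point $(0,0)$. Let $\mathbf V\sim\mathcal N(\mathbf 0,r\mathsf I)$ be independent of $\mathbf U$, and set $\mathbf X=\sqrt{1+r}\,\mathbf U+\mathbf V$. Then $\mathbb E\|\mathbf X\|^2\le ns$. If $q$ denotes the density of $\mathbf V+\mathbf N$,
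$$\iota=\log\frac{\phi(\mathbf N)}{q(\mathbf V+\mathbf N)}+\log\frac{q(\mathbf V+\mathbf N)}{f_{\mathbf Y}(\mathbf Y)}.$$
The first term is (9) for the input $\mathbf V$. By scaling, the second has the law of the information density of $\mathbf U$ in unit noise. It thus has mean $nC(s')+o(n)$ and variance $o(n)$. Hence $I/n\to C(r)+C(s')=C(s)$.

Since $\iota$ is a function of $(\mathbf X,\mathbf N)$, we have $\mathbb E[\iota|\mathbf X]=\mathbb E[\iota|\mathbf U,\mathbf V]$. Consequently,
$$\Big\|\bar\iota-\frac{\mathbf V\cdot\mathbf N+rT}{1+r}\Big\|_2=o(\sqrt n).$$
This gives $v\to v_r$. By the identity $n\epsilon=2\,\mathbb E[\bar\iota\,T]$, it also gives $\epsilon\to\epsilon_r$.

*The interior.* Every point of $\mathcal R_s$ is a convex combination of a point on each boundary. Concatenating the corresponding inputs, with lengths in the same proportion, completes the proof. ∎

### B. Proof of Theorem 3

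By Lemma 4, we can fix $t$ so large that $w(t)<\Phi(t)^{2-\eta}$ and $\Phi(t)>4^{-\eta}$. Choose $a$ and $b$ with
$$4^{-\eta}<a<\Phi(t),\qquad w(t)<b<a^{2-\eta}.$$
In particular, $b<a<1$. Apply Proposition 3 with $\delta=\epsilon_s/2$. At level $L$, it gives $\mathbb E[\epsilon]\ge a^L\epsilon_s/2$ and $\mathbb E[u]\le b^L$. Some realization therefore satisfies
$$\frac{2\epsilon}{a^L\epsilon_s}-\frac{u}{2b^L}\ge\frac12. \tag{18}$$

Given a large $n$, choose $L$ with $n_0m^L\le n<n_0m^{L+1}$, and extend this code to length $n$ as in Section VI-A. Both $\epsilon$ and $u$ are multiplied by the same factor in $[1/2,1]$. By (18), the extended code satisfies
$$\epsilon\ge\frac{\epsilon_s}8\,a^L,\qquad \frac u\epsilon\le\frac4{\epsilon_s}\Big(\frac ba\Big)^L. \tag{19}$$
The three claims follow from (19).

- Since $n\ge4^L$ and $a>4^{-\eta}$, we have $\epsilon\ge n^{-\eta}$ for large $n$.
- We have $u/\epsilon^{2-\eta}=O\big((b/a^{2-\eta})^L\big)\to0$.
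- Theorem 1 gives $\epsilon\le2u/\epsilon=O\big((b/a)^L\big)$. Since $L=\log n/\log m+O(1)$, it follows that $\epsilon\le n^{-\beta}$ for large $n$ whenever $0<\beta<\log(a/b)/\log m$. ∎

## VII. Conclusion and Outlook

The Poincaré bound $\epsilon\ge v$ of [1] can be raised to $\epsilon\ge1-\sqrt{1-2v}$, and no further by any continuous function of $v$. In the other direction, $\epsilon\le\sqrt{v/\kappa}$, and this is asymptotically exact at every power and every feasible value of $v$.

Two finite-dimensional questions are not settled here. First, Theorem 2 gives no rate of convergence in $n$. Second, consider inputs of power at most $s$ with $nv\ge1$. By Theorems 1 and 3, for large $n$ the supremum of $\epsilon/v$ over these inputs lies between $n^c$ and $\sqrt{2n}$ for some $c>0$. We have not computed an explicit $c$, and we do not know the optimal exponent.

## Appendix A: Proof of Lemma 2

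Let $A=1+(K-1)q(\mathbf Y)/\phi(\mathbf N)$, so that $D=H-\log A$. Let $f$ be the output density of $P$. Given $(J,\mathbf c_J,\mathbf N)$, the other codewords are independent with law $P$. Thus
$$\mathbb E[e^H|J,\mathbf c_J,\mathbf N]=1+(K-1)\frac{f(\mathbf Y)}{\phi(\mathbf N)}\le BA,$$
and $\mathbb E[e^D]\le B$.

Next, let $f_{\mathcal C}(\mathbf y)=\frac1K\sum_k\phi(\mathbf y-\mathbf c_k)$. Since $e^{-H}=\phi(\mathbf N)/(Kf_{\mathcal C}(\mathbf Y))\le1$,
$$e^{-D}=e^{-H}+\frac{K-1}K\,\frac{q(\mathbf Y)}{f_{\mathcal C}(\mathbf Y)}\le1+\frac{q(\mathbf Y)}{f_{\mathcal C}(\mathbf Y)}.$$
Given $\mathcal C$, the output has density $f_{\mathcal C}$, so the last ratio has mean $1$. Hence $\mathbb E[e^{-D}]\le2$.

By Markov's inequality, $\mathbb P[|D|>\log(B+2)+x]\le e^{-x}$ for $x\ge0$. A standard exponential variable has fourth moment $24$, so
$$\|D\|_4\le\log(B+2)+24^{1/4}\le4+\log B.\qquad∎$$

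## Appendix B: Proof of Lemma 3

Let $P$ be the law $\mathcal N(\mathbf 0,s\mathsf I)$ conditioned on $ns-1\le\|\mathbf X\|^2\le ns$. By Stirling's formula applied to the chi-squared density, this event has probability asymptotic to $1/(s\sqrt{4\pi n})$. Lemma 2 therefore applies with $q$ the density of $\mathcal N(\mathbf 0,(1+s)\mathsf I)$ and $B=O(\sqrt n)$.

For $\mathbf X\sim P$, the algebraic identity (9) gives
$$\Big|\log\frac{\phi(\mathbf N)}{q(\mathbf Y)}-nC(s)-\xi\Big|\le\frac12,\qquad \xi=\frac{\mathbf X\cdot\mathbf N+sT}{1+s}.$$
Direct computation gives
$$\mathbb E[\xi]=0,\qquad\mathbb E[\xi^2]=nv_s+O(1),\qquad2\,\mathbb E[\xi T]=n\epsilon_s,\qquad\|\xi\|_4\le c\sqrt n,$$
where $c$ depends only on $s$.

Fix $h>0$, and draw $K=1+\lceil\exp(nC(s)+h\sqrt n)\rceil$ codewords from $P$. By Lemma 2,
$$\|H-(h\sqrt n-\xi)_+\|_4=O(\log n). \tag{20}$$
Now $(h\sqrt n-\xi)_+=h\sqrt n-\xi+(\xi-h\sqrt n)_+$, and the last term is at most $\xi^2/(h\sqrt n)$. Hence
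$$\|H-(h\sqrt n-\xi)\|_2\le\Big(\frac{c^2}h+o(1)\Big)\sqrt n .$$
The triangle inequality, (10) and the Cauchy–Schwarz inequality then yield
$$\Big|\frac\tau{\sqrt n}-\sqrt{v_s}\Big|\le\frac{c^2}h+o(1),\qquad\Big|\frac Mn-\epsilon_s\Big|\le\frac{\sqrt2\,c^2}h+o(1).$$
If $h$ is large enough, the required bounds on $M$ and $\tau^2$ hold for all large $n$, and so does $\tau\ge\frac12\sqrt{nv_s}\ge1$. Finally, (20) gives $\|H\|_4\le(h+c+1)\sqrt n$ for large $n$. The ensemble is thus $\Lambda$-regular with $\Lambda=2(h+c+1)/\sqrt{v_s}$. ∎
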